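# The Limits of Training-Only Tuning for Full Conformal Inference in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs and Candès showed that, when the dimension is proportional to the sample size $n$, the regularization level of a full conformal regression can be chosen from the training set alone at no asymptotic cost in coverage. We determine how far this can be pushed. We let the entire feature map be learned from the training set, using $I_X$ nats of information about the covariates and a further $I_Y$ about the responses. We consider smooth even convex losses, Lipschitz feature maps with well-bounded feature matrices, and elliptical linear models with log-Sobolev components and sign-symmetric random coefficients. In this setting, the mean error of the training-conditional coverage is $O(\sqrt{I_X}/n+\sqrt{I_Y/n}+n^{-1/4})$. Label-free preprocessing may therefore use $o(n^2)$ nats, while tuning with labels may use $o(n)$. Neither threshold can be improved. For Gaussian ridge regression with a sufficiently large fixed penalty, we construct a label-free rule with at most $e^{\kappa n^2}$ outcomes and a label-based rule with at most $e^{\kappa n}$ outcomes, each of which undercovers by order $\sqrt\kappa$. If the coefficient vector is instead fixed and nonzero, a label-free rule needs only $e^{\kappa n}$ outcomes to do the same. Finally, in the Gaussian model, full conformal regression on the principal components of the training covariates undercovers at every cutoff inside the bulk of the spectrum. When $\lim d/n>1$, its limiting coverage can be arbitrarily close to zero.

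## 1 Introduction

Suppose we wish to predict $Y_{n+1}$ from covariates $X_{n+1}\in\mathbb R^d$, using $n$ training pairs drawn from the same distribution. Full conformal inference (Vovk et al., 2005) tests each candidate value $y$ by appending $(X_{n+1},y)$ to the data, refitting, and checking whether the new residual is unusually large. If every step of the fit treats the $n+1$ points alike, the resulting set has marginal coverage at least $1-\alpha$.

A regression is usually the last step of a longer pipeline. One first rescales or screens the covariates, extracts components or learns a representation, and tunes a penalty. Repeating all of this for every test point is expensive. It is tempting to run these steps once on the training set and apply the conformal correction only to the final regression, but doing so breaks the symmetry behind the guarantee.

Gibbs and Candès (2025) proved that this shortcut is harmless for one scalar, the regularization level, even when $d$ is proportional to $n$. They suggest that the correction may be needed in only the most critical parts of a pipeline. This raises the question of how much of the pipeline can be left uncorrected.

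We show that the answer depends on what the uncorrected steps are allowed to see. In a random-coefficient linear model, the thresholds are as follows.

| Data used to choose the features | Coverage is retained with | A loss of order $\sqrt\kappa$ can occur with |
|---|---|---|
| Training covariates only | $o(n^2)$ nats | $\kappa n^2$ nats |
| Training covariates and responses | $o(n)$ nats | $\kappa n$ nats |

The middle column holds for smooth even convex losses and a class of Lipschitz feature maps, under the assumptions of Section 3 (Theorem 2). The right column is established for Gaussian ridge regression with a sufficiently large fixed penalty (Theorem 3). Together they identify the order of the worst-case loss, as well as the point at which it appears.

The first row is the unexpected one. Among $e^{\kappa n}$ candidates, one can typically find a model whose $n$ training residuals misrepresent its test error. We show that the covariates alone do not reveal which model this is. Once the coefficients and noise are averaged out, the remaining discrepancy concentrates at speed $n^2$. A label-free step can thus choose among almost as many outcomes as it takes to describe the whole design matrix. This relies on the direction of the coefficient vector being unknown, and Theorem 4 shows that it fails otherwise.

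Ordinary methods lie on both sides of the threshold. Any label-free screening of the covariates is harmless. Principal components regression with a constant fraction of the components is not. With isotropic Gaussian covariates, $d=n$ and unit signal-to-noise ratio, retaining the eigenvalues above one turns a nominal 90% set into one with limiting coverage of about 81.6% (Theorem 5).

## 2 Full conformal inference after training-only tuning

Our starting point is the following result. It concerns $L_2$-regularized regression with the squared loss or a smooth robust loss, in an isotropic elliptical linear model with random coefficients and $d/n\to\gamma\in(0,\infty)$.

**Theorem 1** (Theorem 4 of Gibbs and Candès, 2025). *Under the assumptions of that article, suppose the regularization level is chosen from the training data and is at least some fixed $\tau_0>0$ with probability tending to one. Then the training-conditional coverage of the full conformal set converges in probability to $1-\alpha$.*

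Its proof makes the asymptotic formulas for the residuals uniform in one real parameter. We do not use Theorem 1 below.

Training-conditional coverage can fail for general symmetric algorithms (Bian and Barber, 2023), and it holds under suitable stability conditions (Liang and Barber, 2023; Amann, 2025). Those guarantees concern symmetric fits. For split conformal inference, reusing the calibration set to select among $K$ models costs at most order $\sqrt{\log K/n}$ in coverage (Yang and Kuchibhotla, 2025; Zeng et al., 2025), and Liang et al. (2024) give corrections for such selection. These bounds make no distinction between covariates and responses, and they are vacuous once $\log K$ is large compared with $n$.

For cross-validation, unsupervised preprocessing has often been regarded as safe (Hastie et al., 2009, Section 7.10.2). Hornung et al. (2015) observed empirically that principal components can bias it, and Moscovich and Rosset (2022) gave further counterexamples, with analyses of several. We are not aware of an earlier result that locates a threshold for label-free preprocessing in full conformal inference.

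Several of our tools are borrowed. Bounding selection bias by mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017). Concentration at speed $n^2$ is familiar for spectral statistics (Guionnet and Zeitouni, 2000). Our leave-one-out expansion follows El Karoui (2018), and we handle indicator functions with a change of variables of the kind used by Johansson (1998).

## 3 Setting and assumptions

Fix $\alpha\in(0,1)$ and $L\ge1$, and let $d,p\le Ln$. Given a feature map $\phi:\mathbb R^d\to\mathbb R^p$ and a candidate value $y$, put $Y_{n+1}^y=y$ and $Y_i^y=Y_i$ for $i\le n$, and fit

$$
\hat\theta^y=\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \frac1n\sum_{i=1}^{n+1}\ell\big(Y_i^y-\phi(X_i)^\top\theta\big)+\frac12\|\theta\|^2 .
$$

With scores $S_i^y=|Y_i^y-\phi(X_i)^\top\hat\theta^y|$, the full conformal set is

$$
\hat C_\phi=\Big\{y: S_{n+1}^y\le \operatorname{Quantile}\Big(1-\alpha,\ \frac1{n+1}\sum_{i=1}^{n+1}\delta_{S_i^y}\Big)\Big\}.
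$$

The regularization level is absorbed into the scale of $\phi$. In particular, Theorem 1 concerns maps $\phi(x)=sx$ with $s$ bounded.

A law satisfies $\mathrm{LSI}(L)$ if $\operatorname{Ent}(f^2)\le 2L\,\mathbb E\|\nabla f\|^2$ for all smooth $f$. Examples include Gaussian laws with covariance at most $LI$.

**Assumptions:**

1. The loss $\ell$ is even, convex and $C^4$. Its second, third and fourth derivatives are bounded by $L$ in absolute value.
2. $X_i=\lambda_iW_i$, where the $\lambda_i\in[0,L]$ are i.i.d., and the $W_i\in\mathbb R^d$ are i.i.d., have mean zero and satisfy $\mathrm{LSI}(L)$.
3. $Y_i=X_i^\top\beta^*+\epsilon_i$. The vector $\sqrt n\beta^*$ satisfies $\mathrm{LSI}(L)$ and has the same law as its negative. The $\epsilon_i$ are i.i.d., satisfy $\mathrm{LSI}(L)$, and have a density $e^{-V}$, with $V$ even, $C^2$ and $|V''|\le L$. The collections $(\lambda_i)$, $(W_i)$, $(\epsilon_i)$ and $\beta^*$ are independent.

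These assumptions allow correlated covariates, and they cover the squared loss and smoothed Huber losses. They do not contain the assumptions of Theorem 1, which allow some discrete designs, asymmetric losses and non-centred coefficients.

We call $\phi$ *admissible* if it is $L$-Lipschitz and $\|\mathbb E\phi(aW_1)\|\le L$ for all $a\in[0,L]$. Every linear map of operator norm at most $L$ is admissible.

Let $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$ denote the training data. A *rule* chooses $\hat\phi$ from a measurably parametrized family of admissible maps, using $(X,Y)$ and possibly independent randomness. Its information costs, in nats, are

$$
I_X=I(\hat\phi;X),\qquad I_Y=I(\hat\phi;Y\mid X).
$$

A rule is *label-free* if it does not use $Y$, in which case $I_Y=0$. If a label-free stage with $K_1$ outcomes is followed by an arbitrary stage with $K_2$ outcomes, then $I_X\le\log(K_1K_2)$ and $I_Y\le\log K_2$.

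Write $\mathbb P_{n+1}$ for probability over the test point, with everything else held fixed. We study

$$
\operatorname{Cover}(\hat\phi)=\mathbb P_{n+1}\big(Y_{n+1}\in\hat C_{\hat\phi}\big).
$$

This conditions on $\beta^*$ as well as the training data. All conclusions below remain true if one conditions on the training data alone.

**Additional notation:** Let $\psi=\ell'$, and let $\phi(X)$ have rows $\phi(X_i)$. Scalar functions act on vectors coordinatewise. We use the rescaled quantities

$$
U=X/\sqrt n,\qquad Z=\phi(X)/\sqrt n,\qquad b=\sqrt n\beta^*,\qquad \xi=(b,\epsilon_1,\dots,\epsilon_n),
$$

so that $Y=Ub+\epsilon$. The fit on the training data alone is the minimizer $\vartheta$ of

$$
\mathcal L(\vartheta)=\sum_{i=1}^n\ell(Y_i-Z_i^\top\vartheta)+\tfrac12\|\vartheta\|^2 .
$$

Put $r=Y-Z\vartheta$, $D=\operatorname{diag}(\ell''(r))$ and $H=(I+Z^\top DZ)^{-1}$. For the test point, put $z=\phi(X_{n+1})/\sqrt n$ and $e=Y_{n+1}-z^\top\vartheta$.

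Finally, fix $M\ge M_0$, where $M_0$ is a sufficiently large constant depending only on $L$. Let

$$
\mathcal K=\{(U,Z):\|U\|_{op},\|Z\|_{op}\le M\},\qquad \Omega_\phi=\{(U,Z)\in\mathcal K,\ \|\xi\|\le M\sqrt n\}.
$$

In Section 4.1 and Appendix B, the constants $c,C>0$ depend only on $(L,M,\alpha)$.

## 4 Results

### 4.1 Coverage with data-dependent features

We begin by reducing coverage to a comparison of two distribution functions. For $t\ge0$, define

$$
F(t)=\frac1n\sum_{i=1}^n\mathbb 1\{|r_i|\le t\},\qquad G(t)=\mathbb P_{n+1}\big(|e|\le t+\psi(t)z^\top Hz\big).
$$

The first describes the training scores. The second is the leave-one-out approximation to the law of the test score.

**Lemma 1.** *Under Assumptions 1–3, there is $T=T(L,M,\alpha)$ such that, for every admissible $\phi$,*

$$
|\operatorname{Cover}(\phi)-(1-\alpha)|\le\sup_{0\le t\le T}|F(t)-G(t)|+Cn^{-1/4}\quad\text{on }\Omega_\phi .
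$$

*Moreover, for every fixed admissible $\phi$ and $t\geq 0$, $\ |\mathbb E[(F(t)-G(t))\mathbb 1_{\Omega_\phi}]|\le Cn^{-1/4}$.*

The next lemma is the source of the $n^2$ threshold. Regard the fit as a function of $(U,Z,\xi)$, and put $\Xi=(\xi,r,\vartheta,\omega)$, where $\omega=ZZ^\top V'(\epsilon)$ is an auxiliary vector needed later.

**Lemma 2.** *Under Assumptions 1 and 3, for $(U,Z)\in\mathcal K$ the map $\xi\mapsto\Xi(U,Z,\xi)$ is odd and $C$-Lipschitz. If also $(U',Z')\in\mathcal K$, then*

$$
\mathbb E_\xi\|\Xi(U,Z,\xi)-\Xi(U',Z',\xi)\|^2\le C\big(\|U-U'\|_F^2+\|Z-Z'\|_F^2\big).
$$

For a fixed typical $\xi$, the corresponding bound would carry an extra factor of $n$. The worst perturbations of the design are aligned with the coefficients or the residuals. Because these vectors are centred and spread over all directions, a perturbation chosen without seeing $\xi$ cannot be so aligned. This leads to concentration on two scales.

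**Lemma 3.** *Under Assumptions 1–3, fix an admissible $\phi$ and $t\in[0,T]$. There is a function $\mu_{\phi,t}(X)$ that is bounded by $C$, invariant under row permutations, and $(C/n)$-Lipschitz in the Frobenius norm, such that*

$$
\mathbb P\big(|F(t)-G(t)-\mu_{\phi,t}(X)|>u,\ \Omega_\phi\mid X\big)\le Ce^{-cnu^2}\quad\text{for all }u\ge0 .
$$

Thus the responses produce fluctuations of size $n^{-1/2}$, while the vectors $W_i$ produce fluctuations of size $n^{-1}$. The radii $\lambda_i$ matter only through their empirical distribution, which no rule can influence. Charging each source of randomness for the information taken from it gives our upper bound.

**Theorem 2.** *Under Assumptions 1–3, every rule satisfies*

$$
\mathbb E\big|\operatorname{Cover}(\hat\phi)-(1-\alpha)\big|\le C\left(\frac{\sqrt{I_X}}{n}+\sqrt{\frac{I_Y}{n}}+n^{-1/4}\right)+\mathbb P\big(\|\hat\phi(X)\|_{op}>M\sqrt n\big).
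$$

*If the maps are linear and $M\ge LM_0$, the last term is at most $2e^{-n}$.*

We do not claim that the remainder $n^{-1/4}$ is sharp. Rules with continuous outputs can have infinite information cost, but for linear maps it suffices to approximate them.

**Corollary 1.** *Under Assumptions 1–3, let $\hat\phi(x)=\hat B^\top x$ with $\|\hat B\|_{op}\le L$. Suppose that for every fixed $\eta>0$ there is a rule $\tilde B$ with $\|\tilde B\|_{op}\le L$, $\|\hat B-\tilde B\|_{op}\le\eta$, $I_X=o(n^2)$ and $I_Y=o(n)$. Then $\operatorname{Cover}(\hat\phi)\to1-\alpha$ in probability.*

For example, take $\hat B=B_1\Lambda$, with both factors of operator norm at most $\sqrt L$. Let $B_1$ be any label-free matrix that has $o(n^2)$ nonzero entries or has rank $o(n)$. Let $\Lambda$ be diagonal, constant on each of $o(n)$ prespecified groups, and tuned in any way on the training set. Volumetric bounds give $\eta$-nets of sizes $e^{o(n^2)}$ and $e^{o(n)}$ for the two factors, so the corollary applies. Theorem 1 corresponds to $B_1=I$ and a single group.

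### 4.2 Lower bounds for full conformal ridge regression

We now show that both information terms in Theorem 2 are attained. By the *Gaussian model* we mean

$$
X_i\sim N(0,I_d),\qquad \epsilon_i\sim N(0,\sigma_\epsilon^2),\qquad\beta^*\sim N(0,\sigma_\beta^2I_d/d),\qquad \ell(u)=u^2/2,
$$

with $\sigma_\epsilon>0$, $\sigma_\beta\ge0$ and $d/n\to\gamma\in(0,\infty)$. It satisfies Assumptions 1–3 for a suitable $L$.

Write $\hat\Sigma=X^\top X/n$ and $\zeta=X^\top Y/n$. With $\phi(x)=B^\top x$, the training-only predictor is $x^\top\hat\beta$, where

$$
\hat\beta=Q\zeta,\qquad Q=B(I+B^\top\hat\Sigma B)^{-1}B^\top .
$$

For unpenalized least squares on the same features, the term $I$ is omitted. Define

$$
\hat c=\frac{\operatorname{tr}Q}{n},\qquad \hat R^2=\frac{\|Y-X\hat\beta\|^2}{n},\qquad \mathcal E=\sigma_\epsilon^2+\|\hat\beta-\beta^*\|^2 .
$$

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

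**Lemma 4.** *Consider the Gaussian model, or the same model with a deterministic $\beta^*$ of bounded norm. For either the penalized or the unpenalized fit, suppose that $B$ is a function of $(\hat\Sigma,\zeta)$ and $\|Q\|_{op}=O_{\mathbb P}(1)$. Then*

$$
\operatorname{Cover}(\hat\phi)=2\Phi\left(z_\alpha\frac{(1+\hat c)\hat R}{\sqrt{\mathcal E}}\right)-1+o_{\mathbb P}(1).
$$

The set therefore undercovers when the corrected training error $(1+\hat c)^2\hat R^2$ falls short of the test error $\mathcal E$. Our constructions produce such a shortfall using little information. Both run ridge regression on a selected subspace of dimension about $d/2$.

**Theorem 3.** *In the Gaussian model, there is $\tau_*=\tau_*(\gamma,\sigma_\epsilon,\sigma_\beta)$ with the following property. For each $\tau\ge\tau_*$ there is $c>0$ such that, for every $\kappa\in(0,1]$, each of the following classes contains a rule with*

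$$
\operatorname{Cover}(\hat\phi)\le1-\alpha-c\sqrt\kappa+o_{\mathbb P}(1).
$$

1. *Label-free rules $\hat\phi(x)=\tau^{-1/2}Px$, where $P$ is an orthogonal projection taking at most $e^{\kappa n^2}$ values for large $n$.*
2. *Rules $\hat\phi(x)=\tau^{-1/2}Px$, where $P$ is a coordinate projection chosen from $(X,Y)$ and taking at most $e^{\kappa n}$ values for large $n$.*

By Theorem 2, no rule in either class has a limiting mean error above $C\sqrt\kappa$. The worst-case loss is therefore of exact order $\sqrt\kappa$ in both.

*Proof sketch.* The first rule splits the coordinates into order $1/\kappa$ blocks. It keeps a coarsely rounded version of the top half of the principal components in each block. This inflates the training variance of the retained features by order $\sqrt\kappa$, without changing their test variance. The second rule pairs up groups of order $1/\kappa$ coordinates, and keeps the group in each pair that is more correlated with the response.

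In both cases we expand $(1+\hat c)^2\hat R^2-\mathcal E$ in $1/\tau$. The first-order term is at most $-c\sqrt\kappa/\tau$. We then couple the selected problem, within distance $O(\sqrt\kappa)$, to one in which no selection took place. This shows that all the remaining terms together are $O(\sqrt\kappa/\tau^2)$. Details are in Appendix C. ∎

Every label-free choice among the $2^d$ coordinate projections is harmless by Theorem 2. Part 2 shows that, once labels are used, an exponentially smaller subfamily is enough to lose coverage.

### 4.3 Coverage with non-centred coefficients

Theorem 1 allows the entries of $\beta^*$ to have a nonzero mean, and in particular allows $\beta^*=\sigma_\beta(1,\dots,1)/\sqrt d$. The $n^2$ threshold cannot be extended to this case, because $X\beta^*$ can then stand in for the responses.

**Theorem 4.** *In the Gaussian model, replace $\beta^*$ by any deterministic vector of norm $\sigma_\beta>0$. For each $\tau>0$ there is $c>0$ such that, for every $0<\kappa<\min\{1,\gamma\}$, some label-free rule with at most $e^{\kappa n}$ outcomes satisfies*

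$$
\operatorname{Cover}(\hat\phi)\le1-\alpha-c\sqrt\kappa+o_{\mathbb P}(1).
$$

*The rule depends on the fixed vector $\beta^*$, and outputs a single feature $\hat\phi(x)=\tau^{-1/2}w^\top x$ with $\|w\|^2=2$.*

## 5 Application to principal components regression

Principal components regression uses no labels to build its features, but with order $n$ components it has order $n^2$ parameters. We now compute its coverage.

Fix a cutoff $x_0\in\big((1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2\big)$. Let the columns of $B$ be the eigenvectors of $\hat\Sigma$ with eigenvalue above $x_0$. We run full conformal least squares on $B^\top x$, holding $B$ fixed. Let $\nu$ be the Marchenko–Pastur law of ratio $\gamma$, including its atom at zero when $\gamma>1$, and set

$$
k_\infty=\gamma\,\nu(x_0,\infty),\qquad c_\infty=\gamma\int_{x>x_0}\frac{d\nu}{x},\qquad m_0=\nu[0,x_0],\qquad m_1=\int_{x\le x_0}x\,d\nu .
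$$

**Theorem 5.** *In the Gaussian model, this method has coverage converging in probability to $2\Phi(z_\alpha\rho)-1$, where*

$$
\rho^2=\frac{(1+c_\infty)^2\big[\sigma_\epsilon^2(1-k_\infty)+\sigma_\beta^2m_1\big]}{\sigma_\epsilon^2(1+c_\infty)+\sigma_\beta^2m_0}.
$$

*For every choice of $\gamma,\sigma_\epsilon,\sigma_\beta$ and $x_0$ as above, $\rho<1$. If $\gamma>1$, the limiting coverage tends to zero as $x_0\downarrow(1-\sqrt\gamma)^2$.*

The limiting risks of principal components regression were obtained in much greater generality by Green and Romanov (2024). What is new here is the coverage formula and the fact that its bias always has the same sign.

For $\gamma=x_0=1$, direct integration gives

$$
k_\infty=1-m_0=\frac23-\frac{\sqrt3}{2\pi},\qquad c_\infty=\frac{\sqrt3}{\pi}-\frac13,\qquad m_1=\frac13-\frac{\sqrt3}{4\pi}.
$$

With $\sigma_\beta=\sigma_\epsilon$ and $\alpha=0.1$, this yields $\rho\approx0.808$ and coverage of about $0.816$. Recomputing the components from all $n+1$ covariates restores the marginal guarantee. Theorem 5 shows that this step cannot in general be skipped.

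## Appendix A: Notation and standard facts

Let $K=ZZ^\top$ and $\delta=n^{-1/4}$. We set $F(t)=G(t)=0$ for $t<0$. We use the following facts.

**Concentration** (Ledoux, 2001, Chapter 5). The property $\mathrm{LSI}(L)$ is preserved under products. It implies that every 1-Lipschitz $f$ satisfies

$$
\operatorname{Var}f\le L,\qquad \mathbb P(|f-\mathbb Ef|>u)\le2e^{-u^2/(2L)}.
$$

Conditioning on $\lambda_i$ shows that $u^\top X_i$ and $u^\top\phi(X_i)$ are sub-Gaussian, uniformly over unit vectors $u$ and admissible $\phi$. A net argument (Vershynin, 2018, Chapter 4) then shows that each of $\|X\|_{op}$ and $\|\phi(X)\|_{op}$ exceeds $M_0\sqrt n$ with probability at most $2e^{-n}$. The same holds for $\|\xi\|$, since $\mathbb E\|\xi\|^2\le L(n+d)$. Hence $\mathbb P(\Omega_\phi^c)\le6e^{-n}$ for each fixed $\phi$.

**Bounded noise density.** Integrating $e^{-V(x+u)}\ge e^{-V(x)-V'(x)u-Lu^2/2}$ over $u$ gives $e^{-V}\le\sqrt{L/(2\pi)}$.

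**Selection.** Let $S$ be a random element, and suppose that $\mathbb E\exp(A(\phi,S)^2/v)\le N$ for every fixed $\phi$. The Donsker–Varadhan inequality, applied to the joint law of $(\hat\phi,S)$ and the product of its marginals, gives

$$
\mathbb E A(\hat\phi,S)^2\le v\big(I(\hat\phi;S)+\log N\big). \tag{A.1}
$$

The same holds conditionally on a further variable, with conditional mutual information.

**Wishart matrices** (Bai and Silverstein, 2010). Suppose $X$ is an $n\times d$ standard Gaussian matrix and $d/n\to\gamma$. Then the spectral distribution of $\hat\Sigma$ converges to $\nu$, which has mean $1$ and variance $\gamma$. The largest eigenvalue converges to $(1+\sqrt\gamma)^2$, and for $\gamma<1$ the smallest converges to $(1-\sqrt\gamma)^2$. The Stieltjes transform $m(w)=\int(x-w)^{-1}d\nu(x)$ satisfies

$$
\gamma wm^2+(w+\gamma-1)m+1=0. \tag{A.2}
$$

## Appendix B: Proofs for Section 4.1

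### B.1 Proof of Lemma 2

The first-order condition for $\mathcal L$ is $\vartheta=Z^\top\psi(r)$. Hence $r$ is the unique solution of

$$
r+K\psi(r)=Y. \tag{B.1}
$$

The Jacobian of the left side is $I+KD$. Its inverse is $I-ZHZ^\top D$, which has norm at most $1+LM^2$ because $0\preceq H\preceq I$. So the solution map $Y\mapsto r$ is a $C$-Lipschitz diffeomorphism of $\mathbb R^n$. It is odd because $\psi$ is odd. Since $V'$ is also odd and Lipschitz, the first claim follows.

Let $v(\xi)$ be any odd $C$-Lipschitz vector, and let $A$ be a deterministic matrix. Since $\xi$ is symmetric, $v$ has mean zero. Applying the variance bound to each row of $A$ gives

$$
\mathbb E\|Av(\xi)\|^2\le C\|A\|_F^2 . \tag{B.2}
$$

Let primes denote the fit at $(U',Z')$, with the same $\xi$. The vector $r$ solves the primed version of (B.1) with right side $Ub+\epsilon+(K'-K)\psi(r)$. Therefore

$$
\|r-r'\|\le C\|(U-U')b\|+C\|(K-K')\psi(r)\|.
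$$

We also have

$$
\|\vartheta-\vartheta'\|\le\|(Z-Z')^\top\psi(r)\|+C\|r-r'\|,\qquad \omega-\omega'=(K-K')V'(\epsilon).
$$

Apply (B.2) to $b$, $\psi(r)$ and $V'(\epsilon)$, and use $\|K-K'\|_F\le2M\|Z-Z'\|_F$. ∎

### B.2 Proof of Lemma 1

We may assume that $4\delta\le\min\{\alpha,1-\alpha\}$, since otherwise the claims hold by enlarging $C$. Fix training data in $\Omega_\phi$. By Lemma 2, $\|r\|,\|\vartheta\|\le C\sqrt n$. Consequently $e$ and $\|z\|$ have bounded moments of every fixed order under $\mathbb P_{n+1}$.

The noise density is bounded, $\psi$ is nondecreasing and Lipschitz, and $\mathbb E\|z\|^2\le C$. So $G$ is nondecreasing and $C$-Lipschitz on $\mathbb R$.

Let $\vartheta^+$ be the fit that includes the true test point. Let $r^+$ be its training residuals, $r_0$ its test residual, and $\psi_0=\psi(r_0)$. Then $\nabla\mathcal L(\vartheta^+)=\psi_0z$, and strong convexity gives

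$$
\|\vartheta^+-\vartheta\|^2\le\psi_0z^\top(\vartheta^+-\vartheta)=\psi_0(e-r_0).
$$

If $\psi_0\ne0$, it has the sign of $r_0$, so $|r_0|\le|e|$. If $\psi_0=0$, then $r_0=e$. In both cases,

$$
|\psi_0|\le L|e|,\qquad\|r^+-r\|\le C|e|\,\|z\|. \tag{B.3}
$$

*The test score.* Taylor expansion gives

$$
\nabla\mathcal L(\vartheta+\psi_0Hz)=\psi_0z+Z^\top\varrho,\qquad|\varrho_i|\le\tfrac L2\psi_0^2(ZHz)_i^2 .
$$

By strong convexity, $\|\vartheta^+-\vartheta-\psi_0Hz\|\le Ce^2\|ZHz\|_4^2$. Hence

$$
e=r_0+\psi(r_0)z^\top Hz+\mathrm{err},\qquad|\mathrm{err}|\le Ce^2\|z\|\,\|ZHz\|_4^2 .
$$

Each $(ZHz)_i=(HZ_i)^\top\phi(X_{n+1})/\sqrt n$ has fourth moment at most $C/n^2$. Hölder's inequality gives $\mathbb E_{n+1}|\mathrm{err}|\le Cn^{-1/2}$, so $\mathbb P_{n+1}(|\mathrm{err}|>\delta)\le C\delta$.

The map $u\mapsto u+\psi(u)z^\top Hz$ is odd and strictly increasing. So $|r_0|\le t$ holds exactly when $|e-\mathrm{err}|\le t+\psi(t)z^\top Hz$. Using the bounded density of $\epsilon_{n+1}$, we obtain

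$$
\sup_t|\mathbb P_{n+1}(|r_0|\le t)-G(t)|\le C\delta. \tag{B.4}
$$

*The training scores.* By (B.3), the number of indices with $|r_i^+-r_i|>\delta$ has expectation at most $C/\delta^2$. It is therefore at most $n\delta$, except with probability $C\delta$. Outside that event, the empirical distribution function $F^+$ of all $n+1$ scores satisfies

$$
F(t-\delta)-2\delta\le F^+(t)\le F(t+\delta)+2\delta\quad\text{for all }t. \tag{B.5}
$$

Let $q$ be the quantile function of $F$. By (B.5), the conformal threshold lies between $q(1-\alpha-2\delta)-\delta$ and $q(1-\alpha+2\delta)+\delta$. Since $\|r\|^2\le Cn$, we have $q(1-\alpha/2)\le T$ for a constant $T$.

Put $\Delta=\sup_{[0,T]}|F-G|$. Since $G$ is continuous and $F(q(u)-)\le u\le F(q(u))$, we have $|G(q(u))-u|\le\Delta$ for $0<u\le1-\alpha/2$. Combining this with (B.4) and the Lipschitz property of $G$ proves the first claim.

For a fixed $\phi$, exchangeability gives $\mathbb EF^+(t)=\mathbb P(|r_0|\le t)$. By (B.4), (B.5) and $\mathbb P(\Omega_\phi^c)\le6e^{-n}$,

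$$
\mathbb E[F(t)\mathbb 1_{\Omega_\phi}]\le\mathbb P(|r_0|\le t+\delta)+C\delta\le\mathbb E[G(t)\mathbb 1_{\Omega_\phi}]+C\delta .
$$

The reverse inequality follows in the same way, using $t-\delta$. ∎

### B.3 Proof of Lemma 3

In Steps 1–3, $(U,Z)$ is an arbitrary point of $\mathcal K$. The map $\phi$ enters only through the law of $z$ in the definition of $G$.

*Step 1: removing the indicator.* Let $h(u)=\mathbb 1\{|u|\le t\}$, and define

$$
k(u)=\int_0^1h(u-s)\,ds,\qquad g(u)=\int_0^1(1-s)h(u-s)\,ds .
$$

Both functions are bounded by $1$ and are 1-Lipschitz, and $h=g'+k$ almost everywhere.

By (B.1), the conditional density of $r$ given $b$ is $e^{-\mathcal V(r)}$, where

$$
\mathcal V(r)=\sum_iV\big((r+K\psi(r)-Ub)_i\big)-\log\det\big(I+Z^\top\operatorname{diag}(\ell''(r))Z\big).
$$

For $|s|\le1/2$, the map $r\mapsto r+sg(r)$ is a coordinatewise bi-Lipschitz bijection. Changing variables gives

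$$
\mathbb E\Big[e^{\mathcal V(r)-\mathcal V(r+sg(r))}\prod_i\big(1+sg'(r_i)\big)\Big]=1. \tag{B.6}
$$

Consider a line $r+sv$ with $\|v\|_\infty\le1$. Along it, the vector $r+K\psi(r)-Ub$ starts at $\epsilon$, and its first two derivatives in $s$ have norm at most $C\sqrt n$. The second derivative of the log-determinant is

$$
\operatorname{tr}(HZ^\top\ddot DZ)-\operatorname{tr}\big((HZ^\top\dot DZ)^2\big),
$$

where $\dot D$ and $\ddot D$ are diagonal with entries bounded by $L$. This is at most $Cn$ in absolute value. Since $|V''|\le L$ and $V'(0)=0$, it follows that

$$
\mathcal V(r+sv)-\mathcal V(r)\le s\langle\nabla\mathcal V(r),v\rangle+Cs^2(n+\sqrt n\|\epsilon\|).
$$

Put $S=\sum_ig'(r_i)-\langle\nabla\mathcal V(r),g(r)\rangle$. Using $\log(1+x)\ge x-x^2$ for $|x|\le 1/2$ in (B.6), we get

$$
\mathbb E\exp\big(sS-Cs^2(n+\sqrt n\|\epsilon\|)\big)\le1 .
$$

Markov's inequality, optimized over $|s|\le 1/2$, yields

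$$
\mathbb P_\xi\big(|S|>nu,\ \|\xi\|\le M\sqrt n\big)\le2e^{-cn\min\{u,u^2\}}. \tag{B.7}
$$

Computing $\nabla\mathcal V$ shows that $n(F(t)-G(t))=S+f(Z,\Xi)$ almost surely, where

$$
f(Z,\Xi)=\sum_ik(r_i)+\langle V'(\epsilon),g(r)\rangle+\langle\omega,(\ell''g)(r)\rangle-\operatorname{tr}\big(ZHZ^\top\operatorname{diag}((\ell'''g)(r))\big)-nG(t).
$$

*Step 2: regularity of $f$.* Let $\Xi$ and $\Xi'$ come from two fits, with possibly different designs in $\mathcal K$ and different values of $\xi$. We claim that

$$
|f(Z,\Xi)-f(Z',\Xi')|\le C(\sqrt n+\|\xi\|)\big(\|Z-Z'\|_F+\|\Xi-\Xi'\|\big). \tag{B.8}
$$

The functions $k$, $g$, $\ell''g$ and $\ell'''g$ are bounded and Lipschitz, and $\|V'(\epsilon)\|+\|\omega\|\le C\|\xi\|$. This handles the first three terms.

For the fourth term, the resolvent identity gives

$$
\|H-H'\|_F\le C\big(\|Z-Z'\|_F+\|r-r'\|\big).
$$

We then use $|\operatorname{tr}A|\le\sqrt n\|A\|_F$ for $n\times n$ matrices.

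For the last term, condition on $X_{n+1}$. Then $G(t)$ is the probability that $\epsilon_{n+1}$ lies in an interval with endpoints

$$
z^\top\vartheta-X_{n+1}^\top b/\sqrt n\pm\big(t+\psi(t)z^\top Hz\big).
$$

Diagonalizing $H-H'$ shows that $\mathbb E|z^\top(H-H')z|\le C\sqrt p\,\|H-H'\|_F/n$. Since $t\le T$ and the noise density is bounded,

$$
|G(t)-G'(t)|\le\frac C{\sqrt n}\big(\|b-b'\|+\|\vartheta-\vartheta'\|+\|H-H'\|_F\big). \tag{B.9}
$$

This proves (B.8). The same bounds give $|f|\le C(n+\sqrt n\|\xi\|)$.

*Step 3: the conditional mean.* Let $m(U,Z)=\mathbb E_\xi f/n$, so that $|m|\le C$. By (B.8), Lemma 2 and the Cauchy–Schwarz inequality, $m$ is $(C/\sqrt n)$-Lipschitz on $\mathcal K$ in the Frobenius norm. It is invariant under simultaneous row permutations of $U$ and $Z$.

Now fix $(U,Z)$ and view $f$ as a function of $\xi$. Let $\pi$ be the projection onto the ball of radius $M\sqrt n$. By (B.8) and Lemma 2, $f\circ\pi$ is $C\sqrt n$-Lipschitz, and

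$$
|\mathbb Ef-\mathbb Ef\circ\pi|\le C\sqrt n\,\mathbb E(\|\xi\|-M\sqrt n)_+\le C\sqrt n .
$$

Combine the concentration of $f\circ\pi$ with (B.7). Since $|F-G-m|\le C$, only bounded values of $u$ matter, and we obtain

$$
\mathbb P_\xi\big(|F(t)-G(t)-m(U,Z)|>u,\ \|\xi\|\le M\sqrt n\big)\le Ce^{-cnu^2}.
$$

*Step 4: extension.* Extend $m$ to all pairs of matrices by

$$
\tilde m(\cdot)=\inf_{k\in\mathcal K}\big\{m(k)+Cn^{-1/2}\|\cdot-k\|_F\big\},
$$

truncated to $[-C,C]$. This preserves the Lipschitz bound and the permutation invariance. Set $\mu_{\phi,t}(X)=\tilde m(X/\sqrt n,\phi(X)/\sqrt n)$. Since $\phi$ is $L$-Lipschitz, this function is $(C/n)$-Lipschitz in $X$. ∎

### B.4 Proof of Theorem 2

Let $t_j=jT/n$ for $0\le j\le n$. Since $F$ is monotone and $G$ is Lipschitz, $\Delta\le\max_j|F(t_j)-G(t_j)|+C/n$ on $\Omega_\phi$.

Write $\lambda=(\lambda_1,\dots,\lambda_n)$, let $W$ be the matrix with rows $W_1,\dots,W_n$, and put $\bar\mu_{\phi,t}(\lambda)=\mathbb E[\mu_{\phi,t}(X)\mid\lambda]$. For each fixed $\phi$, define

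$$
\begin{aligned}
A_1&=\mathbb 1_{\Omega_\phi}\max_j|F(t_j)-G(t_j)-\mu_{\phi,t_j}(X)|,\\
A_2&=\max_j|\mu_{\phi,t_j}(X)-\bar\mu_{\phi,t_j}(\lambda)|,\\
A_3&=\max_j|\bar\mu_{\phi,t_j}(\lambda)| .
\end{aligned}
$$

Then $\Delta\mathbb 1_{\Omega_\phi}\le A_1+A_2+A_3+C/n$. We bound each term at $\phi=\hat\phi$.

*The responses.* Lemma 3 gives $\mathbb E[e^{cnA_1^2}\mid X]\le Cn$ for each fixed $\phi$. The rule depends on $\xi$ only through $(X,Y)$, so $I(\hat\phi;\xi\mid X)=I_Y$. By (A.1),

$$
\mathbb EA_1(\hat\phi)^2\le C(I_Y+\log n)/n .
$$

*The directions.* Given $\lambda$, each $\mu_{\phi,t}$ is $(C/n)$-Lipschitz in $W$. Hence $\mathbb E[e^{cn^2A_2^2}\mid\lambda]\le Cn$. Since $I(\hat\phi;W\mid\lambda)\le I(\hat\phi;W,\lambda)=I_X$, (A.1) gives

$$
\mathbb EA_2(\hat\phi)^2\le C(I_X+\log n)/n^2 .
$$

*The radii.* Lemmas 1 and 3 give $|\mathbb E\mu_{\phi,t}(X)|\le C\delta$ for every fixed $\phi$ and $t\in[0,T]$. The function $\bar\mu_{\phi,t}$ is symmetric in its arguments. It is also $(C/\sqrt n)$-Lipschitz, because

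$$
\mathbb E\|\operatorname{diag}(\lambda-\lambda')W\|_F^2\le Ld\|\lambda-\lambda'\|^2 .
$$

Let $\lambda'$ be an independent copy of $\lambda$, and let an arrow denote sorting. Then

$$
\sup_{\phi,t}|\bar\mu_{\phi,t}(\lambda)|\le C\delta+Cn^{-1/2}\,\mathbb E\big[\|\lambda^\uparrow-\lambda'^\uparrow\|\ \big|\ \lambda\big].
$$

If $F_\lambda$ and $F_{\lambda'}$ are the two empirical distribution functions, then

$$
\frac1n\mathbb E\|\lambda^\uparrow-\lambda'^\uparrow\|^2\le\frac Ln\mathbb E\|\lambda^\uparrow-\lambda'^\uparrow\|_1=L\int_0^L\mathbb E|F_\lambda-F_{\lambda'}|\le Cn^{-1/2}.
$$

So $\mathbb EA_3(\hat\phi)\le C\delta$.

Adding the three bounds gives

$$
\mathbb E\big[\Delta\mathbb 1_{\Omega_{\hat\phi}}\big]\le C\Big(\frac{\sqrt{I_X}}n+\sqrt{\frac{I_Y}n}+n^{-1/4}\Big). \tag{B.10}
$$

The theorem follows from Lemma 1 and the bound $\mathbb P(\Omega_{\hat\phi}^c)\le4e^{-n}+\mathbb P(\|\hat\phi(X)\|_{op}>M\sqrt n)$. For linear maps, use $\|\hat\phi(X)\|_{op}\le L\|X\|_{op}$. ∎

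### B.5 Proof of Corollary 1

Take $M=LM_0$ and $\eta\le1$. Work on the event that $\|X\|_{op}$ and $\|\xi\|$ are at most $M_0\sqrt n$, and let tildes denote the fit with $\tilde B$.

We have $\|Z-\tilde Z\|_{op}\le C\eta$. The deterministic inequalities in B.1 and B.3 then give

$$
\|r-\tilde r\|+\|\vartheta-\tilde\vartheta\|+\|H-\tilde H\|_F\le C\eta\sqrt n .
$$

Replacing $z$ by $\tilde z$ moves the interval endpoints in Step 2 of B.3 by at most $C\eta$ in mean. Together with (B.9), this gives $\sup_{[0,T]}|G-\tilde G|\le C\eta$.

At most $C\eta n$ coordinates of $r-\tilde r$ exceed $\sqrt\eta$ in absolute value. Therefore

$$
\sup_{[0,T]}|F-G|\le\sup_{[0,T+1]}|\tilde F-\tilde G|+C\sqrt\eta .
$$

The proof of (B.10) applies with $T+1$ in place of $T$, so the first term on the right is $o_{\mathbb P}(1)$. Apply Lemma 1 and let $\eta\downarrow0$. ∎

## Appendix C: Proofs for Sections 4.2 and 4.3

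Put $v=\sigma_\epsilon^2+\sigma_\beta^2$. In this appendix, $c$ and $C$ depend only on $(\gamma,\sigma_\epsilon,\sigma_\beta)$ unless stated otherwise.

### C.1 Proof of Lemma 4

Write $x=X_{n+1}$. The Sherman–Morrison formula gives the residuals of the augmented fit:

$$
r_0=\frac{e}{1+x^\top Qx/n},\qquad r^+=r-r_0\frac{XQx}{n}.
$$

Under $\mathbb P_{n+1}$ we have $e\sim N(0,\mathcal E)$, and $x^\top Qx/n=\hat c+o_{\mathbb P}(1)$. Each coordinate of $XQx/n$ is Gaussian with variance at most $\|XQ\|_{op}^2/n^2=O_{\mathbb P}(1/n)$. Hence $\|r^+-r\|_\infty=o_{\mathbb P}(1)$.

For an orthogonal $n\times n$ matrix $O$, replacing $(X,Y)$ by $(OX,OY)$ preserves the law of the data. It also preserves $(\hat\Sigma,\zeta)$, and it maps $r$ to $Or$. So the direction of $r$ is uniform on the sphere. Representing this direction by a normalized Gaussian vector shows that the conformal threshold is $z_\alpha\hat R+o_{\mathbb P}(1)$.

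By Markov's inequality, these approximations also hold conditionally on the training data and $\beta^*$, with probability tending to one. The claim follows because $\mathcal E\ge\sigma_\epsilon^2$ and $\hat c,\hat R=O_{\mathbb P}(1)$. ∎

### C.2 A comparison lemma

A *configuration* is a tuple $(X,Y,\beta^*,P)$, where $P$ is an orthogonal projection. We call it *fresh* if $(X,Y,\beta^*)$ follows the Gaussian model and $P$ is deterministic. A *rotation* of it is a tuple $(XO,Y,O^\top\beta^*,O^\top PO)$, where $O$ is orthogonal and may be random. The distance between two configurations is

$$
\frac{\|X-X'\|_{op}}{\sqrt n}+\frac{\|Y-Y'\|}{\sqrt n}+\|\beta^*-\beta^{*\prime}\|+\|P-P'\|_{op}.
$$

Define

$$
\Gamma_1=\frac{\operatorname{tr}P}{n}\cdot\frac{\|Y\|^2}{n}-\|P\zeta\|^2+\beta^{*\top}P\zeta .
$$

**Lemma 5.** *In the Gaussian model, let $P$ be a function of $(\hat\Sigma,\zeta)$, and fix $\eta\in(0,1]$. Suppose that, with probability tending to one, $\Gamma_1\le-c_1\eta$ and some rotation of the configuration lies within distance $C_1\eta$ of a fresh configuration. Then there is $\tau_*$, depending only on $c_1$, $C_1$ and the model, such that for each $\tau\ge\tau_*$ the rule $\hat\phi(x)=\tau^{-1/2}Px$ satisfies*

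$$
\operatorname{Cover}(\hat\phi)\le1-\alpha-c_2\eta/\tau+o_{\mathbb P}(1).
$$

*The constant $c_2>0$ does not depend on $\eta$.*

*Proof.* Put $a=1/\tau\le1$ and $A=P\hat\Sigma P$. Then

$$
Q=aP-a^2N,\qquad N=A(I+aA)^{-1}.
$$

We also have

$$
\hat R^2=\frac{\|Y\|^2}n-2\zeta^\top Q\zeta+\zeta^\top Q\hat\Sigma Q\zeta,\qquad\mathcal E=\sigma_\epsilon^2+\|\beta^*\|^2-2\beta^{*\top}Q\zeta+\|Q\zeta\|^2 .
$$

Substituting for $Q$ gives

$$
\Gamma:=(1+\hat c)^2\hat R^2-\mathcal E=\Gamma_0+2a\Gamma_1+a^2\Gamma_2,
$$

where $\Gamma_0=\|Y\|^2/n-\sigma_\epsilon^2-\|\beta^*\|^2=o_{\mathbb P}(1)$.

The term $\Gamma_2$ is a fixed polynomial in $a$, $\|Y\|^2/n$, $\operatorname{tr}P/n$, $\operatorname{tr}N/n$, and bilinear forms of $\zeta$ and $\beta^*$ in products of $P$, $N$ and $\hat\Sigma$. It is invariant under rotations. Moreover,

$$
N-N'=(I+aA)^{-1}(A-A')(I+aA')^{-1}.
$$

So $\Gamma_2$ is bounded and $C$-Lipschitz in the above distance, uniformly in $a\le1$, wherever $\|X\|_{op}/\sqrt n$, $\|Y\|/\sqrt n$ and $\|\beta^*\|$ are at most $C$. Both configurations satisfy these bounds with probability tending to one.

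For a fresh configuration, Theorem 2 applies with $I_X=I_Y=0$. Together with Lemma 4, it gives $\Gamma=o_{\mathbb P}(1)$ for every fixed $a$. Then $|\Gamma_1|\le Ca+o_{\mathbb P}(1)$ for every $a>0$, so $\Gamma_1=o_{\mathbb P}(1)$. It follows that $\Gamma_2=o_{\mathbb P}(1)$ as well.

For the selected configuration, we therefore have $|\Gamma_2|\le CC_1\eta+o_{\mathbb P}(1)$. If $a\le c_1/(CC_1)$, then

$$
\Gamma\le-2ac_1\eta+a^2CC_1\eta+o_{\mathbb P}(1)\le-ac_1\eta+o_{\mathbb P}(1).
$$

Since $\mathcal E\le C$ with probability tending to one, Lemma 4 completes the proof. ∎

### C.3 Proof of Theorem 3, part 1

*The rule.* Fix an integer $k\ge k_0$, where $k_0$ is a large constant. Put $\eta=\sqrt{\gamma/k}$ and $m=2\lfloor d/(2k)\rfloor$, so that $m/n\to\eta^2$. Form $k$ blocks of $m$ coordinates. The fewer than $2k$ remaining coordinates are not used as features.

Let $X_{(j)}$ be the $j$th block of columns, and let $S_j=X_{(j)}^\top X_{(j)}/n$. Fix a $(1/100)$-net, in operator norm, of the rank-$m/2$ projections on $\mathbb R^m$. The net can be taken to consist of at most $201^{m^2}$ such projections. Let $P_j$ maximize $\operatorname{tr}(P_jS_j)$ over the net, and let $P$ be block diagonal with blocks $P_j$.

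This rule is label-free. For large $n$ it has at most $201^{km^2}\le\exp(7\gamma^2n^2/k)$ outcomes.

*Inflation of the retained variance.* The inequalities below hold with probability tending to one. Let $x_1,\dots,x_m$ be the eigenvalues of $S_j-I$, and let $x_{\rm med}$ be their median. The Wishart facts give

$$
\max_i|x_i|\le3\eta,\qquad\frac1m\sum_i x_i\to0,\qquad\frac1m\sum_i x_i^2\to\eta^2 .
$$

The sum of the upper half of the $x_i$ minus the sum of the lower half is

$$
\sum_i|x_i-x_{\rm med}|\ge\frac1{6\eta}\sum_i(x_i-x_{\rm med})^2\ge\frac{\eta m}{6}\big(1+o_{\mathbb P}(1)\big).
$$

So the upper half sums to at least $\eta m/13$. Rounding the corresponding eigenprojection to the net loses at most $3\eta m/100$. Hence

$$
\iota:=\frac{\operatorname{tr}(P\hat\Sigma)}d-\frac12\in\Big[\frac\eta{26},\,2\eta\Big].
$$

*The first-order term.* Given $X$, the quantity $\Gamma_1$ is a Gaussian quadratic form with variance $O_{\mathbb P}(1/n)$. Replacing it by its conditional mean gives

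$$
\Gamma_1=\frac{\gamma v}2-\sigma_\beta^2\frac{\operatorname{tr}(P\hat\Sigma^2)}d+(\sigma_\beta^2-\gamma\sigma_\epsilon^2)\Big(\frac12+\iota\Big)+o_{\mathbb P}(1).
$$

Let $X_{(-j)}$ contain the columns outside block $j$. Then

$$
\operatorname{tr}(P\hat\Sigma^2)=\sum_j\operatorname{tr}(P_jS_j^2)+\frac1{n^2}\sum_j\|P_jX_{(j)}^\top X_{(-j)}\|_F^2 .
$$

For the first sum, use $S_j^2\succeq2S_j-I$. For the second, $X_{(-j)}$ is independent of $(X_{(j)},P_j)$, so the $j$th squared norm equals $(d-m)\,n\operatorname{tr}(P_jS_j)(1+o_{\mathbb P}(1))$. Thus

$$
\frac{\operatorname{tr}(P\hat\Sigma^2)}d\ge\frac12+2\iota+(\gamma-\eta^2)\Big(\frac12+\iota\Big)+o_{\mathbb P}(1).
$$

For $k_0$ large we have $1/2+\iota\le1$, and so

$$
\Gamma_1\le-(\sigma_\beta^2+\gamma v)\iota+\sigma_\beta^2\eta^2+o_{\mathbb P}(1)\le-c\eta+o_{\mathbb P}(1).
$$

*The coupling.* Write $X_{(j)}=\sqrt n\,U_jS_j^{1/2}$, where $U_j$ is a uniformly distributed orthonormal frame independent of $S_j$. Choose an orthogonal matrix $O_j$, as a function of $P_j$, such that $O_j^\top P_jO_j$ is the projection onto the first $m/2$ coordinates. The frame $U_jO_j$ is again uniform and independent of $S_j$.

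Let $S_j'$ be independent copies of the $S_j$, and define

$$
X_{(j)}'=\sqrt n\,U_jO_j(S_j')^{1/2}=X_{(j)}O_jT_j,\qquad T_j=(O_j^\top S_jO_j)^{-1/2}(S_j')^{1/2}.
$$

These blocks are independent standard Gaussian matrices, and $\|T_j-I\|_{op}\le C\eta$.

Let $O$ be block diagonal with blocks $O_j$, and let $\tilde T$ be block diagonal with blocks $T_j$. Both act as the identity on the unused coordinates. Put

$$
X'=XO\tilde T,\qquad\beta^{*\prime}=O^\top\beta^*,\qquad Y'=X'\beta^{*\prime}+\epsilon .
$$

The vector $\beta^{*\prime}$ has the law of $\beta^*$ and is independent of $(X',\epsilon)$. The projection $O^\top PO$ is deterministic. So $(X',Y',\beta^{*\prime},O^\top PO)$ is fresh.

Since $\|X'-XO\|_{op}\le C\eta\sqrt n$ and $Y'-Y=(X'-XO)\beta^{*\prime}$, this configuration lies within $C\eta$ of a rotation of the selected one.

Lemma 5 now applies, with constants that do not depend on $k$. Taking $k=\max\{k_0,\lceil7\gamma^2/\kappa\rceil\}$ gives at most $e^{\kappa n^2}$ outcomes and $\eta\ge c\sqrt\kappa$. ∎

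### C.4 Proof of Theorem 3, part 2

*The rule.* Fix $m=\max\{4,\lceil\gamma/\kappa\rceil\}$. Form $\lfloor d/(2m)\rfloor$ disjoint pairs of groups, each group containing $m$ coordinates. From each pair, keep the group on which $\zeta$ has the larger norm. Let $P$ be the resulting coordinate projection. Its rank is $d_1=d/2+O(1)$, and for large $n$ it takes at most $2^{d/(2m)}\le e^{\kappa n}$ values.

The law of $(X,Y,\beta^*)$ is invariant under $(X,\beta^*)\mapsto(XO,O^\top\beta^*)$ for every fixed orthogonal $O$. So the direction of $\zeta$ is uniform, and the law of large numbers gives

$$
\frac{\|P\zeta\|^2}{\|\zeta\|^2}\xrightarrow{\mathbb P}\frac12+\eta,\qquad\eta=\frac{\mathbb E|\chi_m^2-\tilde\chi_m^2|}{4m},
$$

where the two chi-squared variables are independent. The central limit theorem and the Cauchy–Schwarz inequality give $c/\sqrt m\le\eta\le1/(2\sqrt m)$. In particular, $c\sqrt\kappa\le\eta\le1/4$.

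*The first-order term.* Given $\zeta$, the component of $\beta^*$ orthogonal to $\zeta$ has a rotationally invariant law on $\zeta^\perp$. Since $P$ is a function of $\zeta$,

$$
\beta^{*\top}P\zeta=(\beta^{*\top}\zeta)\frac{\|P\zeta\|^2}{\|\zeta\|^2}+o_{\mathbb P}(1).
$$

Also $\|\zeta\|^2\to\sigma_\beta^2+\gamma v$ and $\beta^{*\top}\zeta\to\sigma_\beta^2$ in probability. Hence $\Gamma_1\to-\gamma v\eta$ in probability.

*The coupling.* Draw $t\sim\operatorname{Beta}(d_1/2,(d-d_1)/2)$ independently of the data, so that $t\to1/2$. Rotate $P$ in the plane spanned by $P\zeta$ and $(I-P)\zeta$, to obtain a projection $P'$ with $\|P'\zeta\|^2=t\|\zeta\|^2$. With probability tending to one the required angle is at most $C\eta$, so $\|P-P'\|_{op}\le C\eta$.

Fix a deterministic projection $P_0$ of rank $d_1$. Given $(\zeta,t)$, draw $\zeta'$ uniformly from

$$
\{u:\|u\|=\|\zeta\|,\ \|P_0u\|^2=t\|\zeta\|^2\}.
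$$

By the choice of $t$, the vector $\zeta'$ has the same law as $\zeta$. There is an orthogonal matrix $O$, depending only on $(\zeta,t,\zeta')$, with $O^\top\zeta=\zeta'$ and $O^\top P'O=P_0$.

By rotational invariance, the conditional law of $(XO,Y,O^\top\beta^*)$ given $(\zeta,t,\zeta')$ is the law of the original data conditioned on $X^\top Y/n=\zeta'$. Since $\zeta'$ has the law of $\zeta$, the configuration $(XO,Y,O^\top\beta^*,P_0)$ is fresh. Its distance from the rotation by $O$ of the selected configuration is $\|P-P'\|_{op}\le C\eta$. Lemma 5 completes the proof. ∎

### C.5 Proof of Theorem 4

Let $k=\lfloor\kappa n\rfloor$, which is less than $d$ for large $n$. Choose orthonormal vectors $u_0,\dots,u_k$ with $u_0=\beta^*/\sigma_\beta$, and set

$$
w=u_0+\frac1{\sqrt k}\sum_{j=1}^k\operatorname{sign}(u_j^\top\hat\Sigma u_0)\,u_j .
$$

This rule is label-free and has $2^k\le e^{\kappa n}$ outcomes.

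The vectors $g_j=Xu_j$ are independent and standard Gaussian. Put $\chi_j=g_j^\top g_0/\|g_0\|$ for $j\ge1$. Then

$$
Xw=\Big(1+\frac{\sum_j|\chi_j|}{\sqrt k\,\|g_0\|}\Big)g_0+g^\perp,
$$

where, given $g_0$, the vector $g^\perp$ is standard Gaussian on the orthogonal complement of $g_0$. The coefficient of $g_0$ converges in probability to $1+h$, with $h=\sqrt{2\kappa/\pi}$. Hence

$$
w^\top\hat\Sigma w\to(1+h)^2+1,\qquad w^\top\zeta\to(1+h)\sigma_\beta .
$$

Here $Q=ww^\top/(\tau+w^\top\hat\Sigma w)$, so $\hat c\to0$. Also $\hat\beta=\hat\theta w$, where

$$
\hat\theta\to\theta=\frac{(1+h)\sigma_\beta}{\tau+(1+h)^2+1}.
$$

It follows that

$$
\hat R^2\to v-2\theta(1+h)\sigma_\beta+\theta^2\big((1+h)^2+1\big),\qquad\mathcal E\to v-2\theta\sigma_\beta+2\theta^2 .
$$

The first limit minus the second equals $-\theta h\big(2\sigma_\beta-\theta(2+h)\big)$. Moreover,

$$
\theta(2+h)\le\sigma_\beta\,\frac{2+3h+h^2}{2+2h+h^2}\le\frac54\sigma_\beta .
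$$

The difference is therefore at most $-\frac34\theta\sigma_\beta h\le-c\sqrt\kappa$, where $c$ now also depends on $\tau$. Lemma 4 gives the result. ∎

## Appendix D: Proof of Theorem 5

*The limit.* Here $Q=h(\hat\Sigma)$ with $h(x)=\mathbb 1\{x>x_0\}/x$, so $\|Q\|_{op}\le1/x_0$ and Lemma 4 applies. Let $P$ project onto the retained eigenvectors, and let $\Pi$ project onto the column space of $XP$. Then

$$
\hat\beta-\beta^*=-(I-P)\beta^*+\frac{QX^\top\epsilon}n,\qquad r=X(I-P)\beta^*+(I-\Pi)\epsilon .
$$

Given $X$, the squared norms of $\hat\beta-\beta^*$ and $r/\sqrt n$ are Gaussian quadratic forms with variance $O_{\mathbb P}(1/n)$. Taking conditional means and applying the Marchenko–Pastur theorem gives, in probability,

$$
\hat c\to c_\infty,\qquad\mathcal E\to\sigma_\epsilon^2(1+c_\infty)+\sigma_\beta^2m_0,\qquad\hat R^2\to\sigma_\epsilon^2(1-k_\infty)+\sigma_\beta^2m_1 .
$$

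This proves the formula for $\rho$.

*The sign of the bias.* It suffices to show that

$$
(1+c_\infty)(1-k_\infty)<1\qquad\text{and}\qquad(1+c_\infty)^2m_1<m_0 . \tag{D.1}
$$

We use the loop equation for the Marchenko–Pastur law,

$$
\int(x-1)f(x)\,d\nu(x)=\gamma\iint x\,\frac{f(x)-f(y)}{x-y}\,d\nu(x)\,d\nu(y). \tag{D.2}
$$

The diagonal carries mass only at $(0,0)$, where the integrand is taken to be zero. For $f(x)=(x-w)^{-1}$, equation (D.2) is exactly (A.2). Expanding at $w=\infty$ extends it to polynomials, and approximation extends it to $C^1$ functions.

It also holds for $f=f_1+f_2\mathbb 1\{x>x_0\}$, with $f_1,f_2\in C^1$. To see this, smooth the step over a shrinking window around $x_0$. The difference quotients are then uniformly bounded by $C+C/(|x-x_0|+|y-x_0|)$. This bound is integrable because $\nu$ has a bounded density near $x_0$, so dominated convergence applies.

First take $f(x)=\mathbb 1\{x>x_0\}/x$, and multiply (D.2) by $\gamma$. The left side is $k_\infty-c_\infty$. On the right, the region $x,y>x_0$ contributes $-k_\infty c_\infty$, and the region where $x$ and $y$ lie on opposite sides of $x_0$ contributes a positive amount. So $k_\infty-c_\infty>-k_\infty c_\infty$, which is the first inequality in (D.1).

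Next take $f(x)=\mathbb 1\{x\le x_0\}$. Then

$$
m_0-m_1=\gamma\iint_{y\le x_0<x}\frac{x+y}{x-y}\,d\nu\,d\nu\ \ge\ \gamma\iint_{y\le x_0<x}\Big(1+\frac{2y}x\Big)d\nu\,d\nu=k_\infty m_0+2c_\infty m_1 .
$$

Since $m_0>0$, this and the first inequality give

$$
(1+c_\infty)m_1\le(1-k_\infty)m_0<\frac{m_0}{1+c_\infty},
$$

which is the second inequality in (D.1).

*Vanishing coverage.* Let $\gamma>1$ and $x_0\downarrow(1-\sqrt\gamma)^2$. Then $k_\infty\to1$ and $m_1\to0$, while $c_\infty\le(1-\sqrt\gamma)^{-2}$. The denominator of $\rho^2$ is at least $\sigma_\epsilon^2$, so $\rho\to0$. ∎
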